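# Generic Controllability of Planar Bearing-Based Formations by a Single Maneuver

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of a bearing-based formation the leaders can control when they only translate or rescale it. The followers run the proportional-integral law of Zhao and Zelazo on an undirected graph with unit weights. Two or more leaders perform one fixed maneuver, whose speed is the only input. We prove that for every bearing rigid graph in the plane and a generic target shape, this scalar input controls the positions and integrator states of all the followers. The same holds in three dimensions for four or more agents under a stronger rigidity condition, which covers trilateration graphs and triangulated spheres. It fails for some bearing rigid graphs in three dimensions, and for complete graphs with two leaders in higher dimensions. As a consequence, a generic planar formation with $n_f$ followers and overdamped gains can complete a change of scale exactly only if its leaders reverse direction at least $4n_f$ times, and this number is attained.

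## I. Introduction

Bearings do not change when a formation is translated or rescaled. Zhao and Zelazo [1] used this fact to design a proportional-integral (PI) law under which two collaborating leaders control the centroid and scale of a formation. Later work treated other agent models and finite-time tracking [2], [3]. In these studies the deformation caused by a maneuver is an error to be removed. Here we ask which deformations the leaders can produce by the same maneuvers. To the best of our knowledge, this question has not been considered.

Leader-follower controllability is well studied for consensus networks, where graph symmetries obstruct it and even complete graphs are uncontrollable [4], [5]. For matrix-weighted networks, the controllable subspace has been bounded by means of graph partitions and the definiteness of the weights [6]. Structural results [7], [8] treat the weights as independent parameters. They do not apply to bearing-based control, where each weight is a projection determined by the target shape. The closest work concerns distance-based formations. A few agents can generate any rigid motion [9], the position of an actuator can hide rotational modes [10], and steady-state transmission zeros are nongeneric [11]. Generic spectral conditions related to stability are developed in [12]. These results do not establish controllability of the deformation modes.

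We show that a generic planar bearing rigid formation is controllable by any one maneuver. For example, two leaders that move in lockstep along a line can bring all the followers to arbitrary positions. The proof has two steps. First, in every dimension, a maneuver generically excites every mode whose eigenvalue depends on the shape. Second, a reduction modulo two shows that in the plane every eigenvalue depends on the shape. The second step adapts the differentiation technique that Papadakis and Petrotou [13] introduced for simplicial spheres, and it extends to higher dimensions under additional conditions on the graph. We then find the least number of leader reversals in an exact maneuver with overdamped gains.

## II. Notations and Preliminaries

### A. Notations

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n$ vertices. A configuration $p=(p_1,\dots,p_n)$ consists of distinct points of $\mathbb R^d$, where $d\ge2$. For $x\neq0$, let $P_x=I_d-xx^T/(x^Tx)$.

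We also regard the coordinates of $p$ as indeterminates, and write $\mathbb R[p]$ and $\mathbb R(p)$ for the polynomials and rational functions in them. A statement holds for *generic* $p$ if it holds outside the zero set of a nonzero polynomial. Transposes never involve complex conjugation.

### B. Preliminaries to Bearing Laplacians

The *bearing Laplacian* $\mathcal L=\mathcal L(p)$ is the positive semidefinite matrix defined by
$$(\mathcal Lu)_i=\sum_{j:\,(i,j)\in\mathcal E}P_{p_i-p_j}(u_i-u_j).$$
Its null space contains the translations and the vector $p$. The formation $\mathcal G(p)$ is *infinitesimally bearing rigid* if these span the null space.

Divide $\mathcal V$ into leaders $\mathcal V_\ell=\{1,\dots,n_\ell\}$ and $n_f$ followers $\mathcal V_f$, and partition vectors and matrices accordingly.

**Lemma 1** ([14], [15]). *Let $\mathcal G(p)$ be infinitesimally bearing rigid. If $n_\ell\ge2$, then $\mathcal L_{ff}$ is positive definite. If $d=2$, then $\mathcal G(p)$ is infinitesimally distance rigid.*

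### C. Preliminaries to Rigidity Modulo Two

Let $\mathbb F$ be the algebraic closure of the field with two elements.

**Definition 1** (Rigidity Modulo Two). A *motion modulo two* is a family of vectors $u_i\in\mathbb F(p)^d$ such that
$$(p_i-p_j)^T(u_i-u_j)=0\qquad\text{for all }(i,j)\in\mathcal E. \tag{1}$$
For $d=2$, the *trivial* motions are $u_i=a+\kappa Jp_i$, where $J(x^1,x^2)=(-x^2,x^1)$. For $d=3$, they are $u_i=a+\omega\times p_i$. The graph is *rigid modulo two* if it has no other motions modulo two.

For $d=3$ and $n\ge3$, this means that some minor of order $3n-6$ of the distance rigidity matrix has an odd coefficient. The standard constructions of rigid graphs [17], [18] work over any field. We recall the arguments for completeness.

**Lemma 2.**

*(a) If $d=2$ and $\mathcal G(p)$ is infinitesimally bearing rigid for some $p$, then $\mathcal G$ is rigid modulo two.*

*(b) If $d=3$, then $\mathcal G$ is rigid modulo two whenever it has a spanning subgraph that is a triangulated sphere or a trilateration graph. The latter is a graph built from a triangle by repeatedly adding a vertex with three neighbors.*

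*Proof.* We bound the dimension of the solution space of (1). It is three for an edge when $d=2$ and six for a triangle when $d=3$. These are the dimensions of the trivial motions. It does not increase when we add an edge or a vertex with $d$ neighbors. It can only increase under specialization of the coordinates.

(a) By Lemma 1 and [16], [17], a spanning subgraph of $\mathcal G$ is built from an edge by two operations. One adds a vertex with two neighbors. The other replaces an edge $(i,j)$ by a new vertex $v$ adjacent to $i$, $j$ and a third vertex $k$. For the second operation, specialize $p_v=tp_i+(1-t)p_j$ with a new indeterminate $t$. The equations of $(v,i)$ and $(v,j)$ imply that of $(i,j)$, and those of $(v,i)$ and $(v,k)$ determine $u_v$. Hence the dimension does not increase.

(b) Trilateration graphs are already covered. Every triangulated sphere is obtained from the tetrahedron by vertex splitting [18]. This operation replaces a vertex $v$ by adjacent vertices $v,v'$ that share two of its neighbors $i,j$ and divide the others between them. Substitute $p_{v'}=p_v+\varepsilon x$ with $x$ indeterminate, divide the equation of $(v,v')$ by $\varepsilon$, and set $\varepsilon=0$. Then $u_v-u_{v'}$ is orthogonal to the independent vectors $x$, $p_v-p_i$ and $p_v-p_j$. Thus $u_v=u_{v'}$, and the equations of the original graph remain. ∎

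## III. Problem Statement of Control by a Single Maneuver

Let $p^*$ be the target shape, and evaluate $\mathcal L$ at $p^*$. The followers apply the PI law of [1],
$$\dot p_f=-k_P(\mathcal L_{ff}p_f+\mathcal L_{f\ell}p_\ell)-k_I\xi,\qquad \dot\xi=\mathcal L_{ff}p_f+\mathcal L_{f\ell}p_\ell, \tag{2}$$
with $k_P,k_I>0$. Edges between leaders do not enter (2), so we may add all of them. We adopt the assumption of [1] with this convention.

**Assumption 1.** There are at least two leaders and one follower. The leaders are pairwise adjacent, and $\mathcal G(p)$ is infinitesimally bearing rigid for some, and hence for generic, $p$.

**Definition 2** (Maneuver). A *maneuver* is a vector $h=h(p)$ of the form
$$h_i=a+\mu(p_i-c),\qquad c=\sum_{j\in\mathcal V}\eta_jp_j .$$
The constants $a\in\mathbb R^d$ and $\mu\in\mathbb R$ are not both zero. The real constants $\eta_j$ sum to one, and $\eta_j\ne0$ for at least one leader $j$.

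Taking $c$ to be the centroid gives the translational and scaling maneuvers of [1]. With two leaders, the choice $a=0$, $c=p_1$ keeps one leader still while the other moves toward or away from it.

Evaluate $h$ at $p^*$ and let the leaders move as $p_\ell(t)=p_\ell^*+\theta(t)h_\ell$. The moving target $p^*+\theta h$ has relative scale $1+\mu\theta$ and lies in the null space of $\mathcal L$. With the tracking error $\delta=p_f-p_f^*-\theta h_f$, system (2) becomes
$$\dot\theta=\nu,\qquad \dot\delta=-k_P\mathcal L_{ff}\delta-k_I\xi-h_f\nu,\qquad \dot\xi=\mathcal L_{ff}\delta. \tag{3}$$
It has $2dn_f+1$ states and one scalar input $\nu$.

**Problem 1.** Given a graph and a maneuver, decide whether (3) is controllable for generic $p^*$.

## IV. Controllability Analysis

Write $M=\mathcal L_{ff}(p)$ and $N=dn_f$. Sums over edges will run over the edges that contain a follower. Orient each such edge $e=(i,j)$, and let $b_e\in\mathbb R^{n_f}$ be its incidence vector, with $+1$ at $i$, $-1$ at $j$, and the leader entries deleted. Define
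$$x_e=p_i-p_j,\qquad q_e=x_e^Tx_e,\qquad r_e=b_e\otimes x_e .$$
The matrix $L=\sum_eb_eb_e^T$ is the follower block of the ordinary graph Laplacian, and
$$M=\sum_eb_eb_e^T\otimes P_{x_e}=L\otimes I_d-\sum_e\frac{r_er_e^T}{q_e}. \tag{4}$$

A *component* $C$ is a connected component of the subgraph induced by the followers, and $\mathcal E_C$ is the set of edges that meet it. The matrix $M$ is block diagonal, with one block $M_C$ for each component.

### A. Factorization of the Characteristic Polynomial

**Definition 3** (Fixed Eigenvalue). A real number is a *fixed eigenvalue* if it is an eigenvalue of $M$ at every configuration.

**Lemma 3.** *Under Assumption 1, every follower has at least two neighbors, and every component is adjacent to at least two leaders. Every fixed eigenvalue is an eigenvalue of $L$, and hence an algebraic integer.*

*Proof.* By Lemma 1, $M$ is positive definite for generic $p$. A follower with fewer than two neighbors would give a singular diagonal block. If $C$ were adjacent to no leader other than $l$, then $(p_i-p_l)_{i\in C}$ would be a null vector of $M_C$.

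At a collinear configuration with direction $x$, we have $M=L\otimes P_x$. Its nonzero eigenvalues are eigenvalues of $L$, and zero is not fixed. ∎

Since $d\ge2$, the $q_e$ are irreducible in $\mathbb R[p]$, and no two are proportional. We study the poles of (4) at these polynomials by using complex test configurations.

Write $e\sim e'$ if two distinct edges share a follower. Suppose their endpoints are $\{i,j\}$ and $\{i,k\}$. Set
$$p_i=0,\qquad p_j=(1,\mathrm i,0,\dots,0),\qquad p_k=(1,-\mathrm i,0,\dots,0),$$
where $\mathrm i^2=-1$, and choose the other points generically. Note that $(p_j-p_k)^T(p_j-p_k)=-4$. At this configuration, denoted $p^{ee'}$,
$$q_e=q_{e'}=0,\qquad (x_e^Tx_{e'})^2=4,\qquad q_{e''}\ne0\ \text{ for all other edges }e''. \tag{5}$$

**Lemma 4.** *Under Assumption 1, each component satisfies*
$$\det(\lambda I-M_C)=\phi_C(\lambda)\,\psi_C(\lambda,p),$$
*where both factors are monic, $\phi_C$ has constant coefficients, and $\psi_C$ is irreducible over $\mathbb R(p)$. The poles of the coefficients of $\psi_C$ are exactly the $q_e$ with $e\in\mathcal E_C$.*

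*Proof.* Define the pole order of a monic polynomial in $\lambda$, at an irreducible element of $\mathbb R[p]$, as the largest pole order of its coefficients. It is nonnegative, and by Gauss's lemma it is additive under multiplication.

In (4), $1/q_e$ multiplies a matrix of rank one. Hence $\det(\lambda I-M_C)$ has pole order at most one at each $q_e$ with $e\in\mathcal E_C$, and it has no other poles. Let $f_1,\dots,f_m$ be its monic irreducible factors, listed with multiplicity. They have only simple poles, at pairwise disjoint sets of edges $S_1,\dots,S_m$.

Let $a_j$ and $c_j$ be the first two elementary symmetric functions of the roots of $f_j$. The sum $\sum_ja_j=\operatorname{tr}M_C$ is constant, so by disjointness no $a_j$ has a pole. Since $\operatorname{tr}(P_{x_e}P_{x_{e'}})=d-2+(x_e^Tx_{e'})^2/(q_eq_{e'})$, computing $\operatorname{tr}M_C^2$ in two ways gives
$$\sum_j(a_j^2-2c_j)=\text{constant}+2\sum_{e\sim e'}\frac{(x_e^Tx_{e'})^2}{q_eq_{e'}}, \tag{6}$$
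where the last sum is over unordered pairs in $\mathcal E_C$.

Fix a pair $e\sim e'$, multiply (6) by $q_eq_{e'}$, and evaluate at $p^{ee'}$. By (5), the right side equals $8$. The $j$th term on the left vanishes unless $S_j$ contains both edges. Therefore some $S_j$ contains both.

Every follower has at least two neighbors and $C$ is connected. It follows that one of the sets $S_j$ is all of $\mathcal E_C$. Call the corresponding factor $\psi_C$.

The other factors have polynomial coefficients. At real configurations their roots are eigenvalues of $M$, which are uniformly bounded because $0\preceq M\preceq L\otimes I_d$. Their coefficients are therefore bounded polynomials, and so are constant. ∎

Put $\phi=\prod_C\phi_C$. Its roots are the fixed eigenvalues. Since their poles differ, $\phi$ and the polynomials $\psi_C$ are pairwise coprime.

### B. Modes Excited by a Maneuver

The next lemma shows that no maneuver is confined to the fixed modes of a component.

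**Lemma 5.** *Under Assumption 1, $\phi(M_C)h_C\ne0$ over $\mathbb R(p)$ for every maneuver $h$ and component $C$.*

*Proof.* Take a leader $j$ with $\eta_j\ne0$. By Lemma 3, some edge $e$ joins a follower $i\in C$ to a leader $l\ne j$. Let $q=q_e$, and let $r$ be the restriction of $r_e$ to $C$. Then
$$M_C=A-rr^T/q,\qquad r^Tr=q,$$
where $A$ has no pole at $q$. We compute modulo $q$ in the ring of rational functions with no pole at $q$. The quotient is a field.

First, $r^Th_C=\pm(p_i-p_l)^Th_i$ is nonzero modulo $q$. Otherwise this polynomial of degree at most two would be a constant multiple of $q$. It would then not involve $p_j$, which forces $\mu=0$. It would then be linear, which forces $a=0$.

Second,
$$r^TAr\equiv-\sum_{e'\sim e}\frac{(x_e^Tx_{e'})^2}{q_{e'}}$$
is nonzero modulo $q$. Indeed, after clearing denominators, the right side is nonzero at $p^{ee'}$ for any $e'\sim e$, whereas $q$ vanishes there.

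The matrix
$$qM_C^2=qA^2-Arr^T-rr^TA+rr^T$$
has no pole at $q$, and $r^T(qM_C^2)\equiv-(r^TAr)\,r^T$. Thus
$$q^k\,r^TM_C^{2k}h_C\equiv(-r^TAr)^k\,r^Th_C\not\equiv0,$$
so $r^TM_C^{2k}h_C$ has a pole of order exactly $k$ for every $k\ge1$. If $\phi(M_C)h_C=0$, all these functions would be real linear combinations of finitely many rational functions. Their pole orders would then be bounded, a contradiction. ∎

Irreducibility of a characteristic polynomial is a known route to controllability; see, for example, [19]. Here it gives the following result.

**Theorem 1** (Excited Modes). *Let $d\ge2$, let Assumption 1 hold, and fix a maneuver. For generic $p^*$, every eigenvalue of $\mathcal L_{ff}$ that is not fixed is simple, and its eigenvector is not orthogonal to $h_f$.*

*Proof.* Work over $\mathbb R(p)$. Let $\mathcal K=[h_f,Mh_f,\dots,M^{N-1}h_f]$ and $U_C=\operatorname{Null}\psi_C(M)$. By coprimality,
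$$\mathbb R(p)^N=\operatorname{Null}\phi(M)\oplus\bigoplus_CU_C,$$
and the projections onto the summands are polynomials in $M$.

The range of $\mathcal K$ is $M$-invariant, so it contains the projection of $\phi(M)h_f$ onto $U_C$. This projection is $\phi(M_C)h_C$, which is nonzero by Lemma 5. The characteristic polynomial of $M$ on $U_C$ is the irreducible $\psi_C$, so $U_C$ has no proper nonzero invariant subspace. The range of $\mathcal K$ therefore contains $\bigoplus_CU_C$, which is the range of $\phi(M)$. Hence $\phi(M)=\mathcal KX$ for some rational matrix $X$.

Take $p^*$ outside the poles of $X$. If $Mu=\sigma u$ with $u\ne0$ and $u^Th_f=0$, then $u^T\mathcal K=0$. It follows that $\phi(\sigma)=0$, so $\sigma$ is fixed. Finally, a multiple eigenvalue always has an eigenvector orthogonal to $h_f$. ∎

### C. Exclusion of Fixed Eigenvalues

We now show that a fixed eigenvalue forces the graph to move modulo two.

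**Lemma 6.** *Let Assumption 1 hold, and suppose there is a fixed eigenvalue. Then there is a nonzero motion modulo two that vanishes at the leaders. If $d$ is odd, it can be chosen so that the vector $\gamma$ of the followers' last coordinates satisfies $L\gamma=\bar\sigma\gamma$ for some $\bar\sigma\in\mathbb F$.*

*Proof.* Let $\sigma$ be a fixed eigenvalue and $m=\lfloor d/2\rfloor$. Split each $x\in\mathbb C^d$ into $x',x''\in\mathbb C^m$ and, for odd $d$, a last coordinate $x'''$. Change the coordinates of $p$ and of an unknown vector $u$ by
$$\begin{aligned}z_i&=p_i'+\mathrm ip_i'',& w_i&=p_i'-\mathrm ip_i'',& y_i&=p_i''',\\ \alpha_i&=u_i'+\mathrm iu_i'',& \beta_i&=u_i'-\mathrm iu_i'',& \gamma_i&=2u_i'''.\end{aligned}$$
For even $d$, omit $y$ and $\gamma$ throughout. Set $u_i=0$ at the leaders, and let a subscript $e$ denote the difference along $e$. Then
$$q_e=z_e^Tw_e+y_e^2,\qquad 2r_e^Tu=\rho_e,\qquad\text{where }\ \rho_e\triangleq w_e^T\alpha_e+z_e^T\beta_e+y_e\gamma_e .$$
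By (4), the equation $Mu=\sigma u$ is equivalent to
$$\begin{aligned}2\big((L-\sigma I)\otimes I_m\big)\alpha&=\sum_e(b_e\otimes z_e)\,\rho_e/q_e,\\ 2\big((L-\sigma I)\otimes I_m\big)\beta&=\sum_e(b_e\otimes w_e)\,\rho_e/q_e,\\ (L-\sigma I)\gamma&=\sum_eb_e\,y_e\,\rho_e/q_e .\end{aligned} \tag{7}$$
This is a square linear system in $(\alpha,\beta,\gamma)$. Its coefficients are polynomials over $\mathbb Z[\sigma]$ in $z,w,y$ and the $1/q_e$, and its determinant is identically zero.

By Lemma 3, the minimal polynomial of $\sigma$ is monic with integer coefficients. Sending $\sigma$ to a root $\bar\sigma\in\mathbb F$ of this polynomial defines a ring homomorphism $\mathbb Z[\sigma]\to\mathbb F$. The $q_e$ remain nonzero under it. The reduced system has zero determinant, and so has a nonzero solution over $\mathbb F(z,w,y)$.

Consider any solution of the reduced system. The first two left sides in (7) now vanish. Multiply the three equations by $\beta^T$, $\alpha^T$ and $\gamma^T$, and add them. The off-diagonal terms of the symmetric matrix $L$ cancel in pairs, leaving
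$$\sum_e\Big(\frac{\rho_e}{q_e}\Big)^2q_e=\sum_{i\in\mathcal V_f}(L_{ii}-\bar\sigma)\gamma_i^2 . \tag{8}$$

In characteristic two, every partial derivative of a square is zero. Fix an edge $e=(i,j)$, and differentiate (8) with respect to the first coordinate of $z_i$ and the first coordinate of $w_j$. This operation sends $q_e$ to $1$. It annihilates every other $q_{e'}$ and the right side. We obtain $(\rho_e/q_e)^2=0$.

Thus $\rho_e=0$ for every edge containing a follower. The vectors $(\alpha_i,\beta_i,\gamma_i)$ vanish at the leaders, so they satisfy all the equations (1) at the points $(w_i,z_i,y_i)$. The coordinates of these points are independent indeterminates, which we rename $p_i$. The last equation of (7) becomes $L\gamma=\bar\sigma\gamma$. ∎

**Theorem 2** (Controllability). *Let Assumption 1 and one of the following conditions hold:*

*(a) $d=2$;*

*(b) $d=3$, $n\ge4$, and $\mathcal G$ is rigid modulo two;*

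*(c) the followers can be ordered so that each has at least $d$ neighbors among the leaders and the preceding followers.*

*Then there is no fixed eigenvalue. For each maneuver and generic $p^*$, the matrix $\mathcal L_{ff}$ has simple eigenvalues, and system (3) is controllable for all $k_P,k_I>0$.*

*Proof.* Suppose there is a fixed eigenvalue, and let $u\ne0$ be the motion given by Lemma 6.

In case (a), $u$ is trivial by Lemma 2. A trivial planar motion that vanishes at two agents is zero, a contradiction. In case (c), equations (1) force $u_i=0$ for one follower after another, again a contradiction.

In case (b), $u$ is trivial and vanishes at leaders $1$ and $2$. After rescaling,
$$u_i=(p_2-p_1)\times(p_i-p_1).$$
This is nonzero for $i>2$, so there are exactly two leaders. The last coordinates $\gamma_i$, $i\in\mathcal V_f$, are linearly independent over $\mathbb F$, because $\gamma_i$ is the only one that involves $p_i$. Hence $L\gamma=\bar\sigma\gamma$ gives $L=\bar\sigma I$ over $\mathbb F$, and no two followers are adjacent. Then $|\mathcal E|\le2n-3<3n-6$, contrary to rigidity modulo two.

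By Theorem 1, for generic $p^*$ the positive definite matrix $M$ has simple eigenvalues and no eigenvector orthogonal to $h_f$. We apply the Popov–Belevitch–Hautus test to (3). A left eigenvector $(\kappa,u,v)$ of the state matrix, with eigenvalue $s$, satisfies
$$s\kappa=0,\qquad -k_PMu+Mv=su,\qquad -k_Iu=sv .$$
Its product with the input vector is $\kappa-u^Th_f$.

If $s=0$, then $u=v=0$, and the product is $\kappa\ne0$. If $s\ne0$, then $\kappa=0$, $u\ne0$ and $(k_Ps+k_I)Mu=-s^2u$. So $u$ is an eigenvector of $M$, and the product is again nonzero. ∎

We make two comments on Theorem 2. First, it allows any state to be steered to any other in any positive time, but it gives no bound on the input and no guarantee against collisions. Second, the target keeps the prescribed bearings only while $1+\mu\theta>0$. This is automatic for translations. For scalings, it can be ensured when the initial and final states are close to the origin, since the steering input can be chosen to depend linearly on them.

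The same method describes the bearing Laplacian without leaders.

**Proposition 1** (Simple Spectrum). *Let $d=2$ and $n\ge3$, and let $\mathcal G(p)$ be infinitesimally bearing rigid for some $p$. For generic $p$, the $2n-3$ nonzero eigenvalues of $\mathcal L$ are simple.*

*Proof.* Treat all agents as followers. The graph is connected and has minimum degree at least two, which is all that the proof of Lemma 4 uses. Hence $\det(\lambda I-\mathcal L)=\phi\psi$ with $\psi$ irreducible and coprime to $\phi$. For generic $p$, the roots of $\psi$ are simple and differ from those of $\phi$.

Let $\sigma\ne0$ be a root of $\phi$. It is an algebraic integer by the collinear argument of Lemma 3. Its eigenvectors are orthogonal to the translations and to $p$, so they satisfy (7) together with
$$\sum_i\alpha_i=\sum_i\beta_i=\sum_i(w_i\alpha_i+z_i\beta_i)=0. \tag{9}$$
Reduction modulo two cannot decrease the dimension of this solution space. By the proof of Lemma 6 and by Lemma 2, every reduced solution has the form $\alpha_i=a_1+\kappa z_i$, $\beta_i=a_2+\kappa w_i$. For odd $n$, (9) determines $a_1,a_2$ from $\kappa$. For even $n$, it gives $\kappa=0$ and $a_1\sum_iw_i+a_2\sum_iz_i=0$. In both cases the dimension is at most one. Since $\mathcal L$ is symmetric, $\sigma$ is generically simple. ∎

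### D. Exact Maneuvers

Since a maneuver excites every mode, it must also bring every mode to rest if it is to end without error. Call a piecewise continuous input $\nu$ on $[0,T]$ *exact* if it steers (3) from $(0,0,0)$ to $(\theta_1,0,0)$, where $\theta_1\ne0$ is prescribed. Its number of *reversals* is the least $m$ for which $[0,T]$ can be cut into $m+1$ intervals on which $\nu$ is alternately nonnegative and nonpositive, starting with either sign.

**Theorem 3** (Number of Reversals). *Under the hypotheses of Theorem 2, fix a maneuver and a generic $p^*$. Suppose the gains are overdamped, that is, $k_P^2\lambda_{\min}(\mathcal L_{ff})>4k_I$. For every $T>0$ and $\theta_1\ne0$, the least number of reversals of an exact input is $2dn_f$.*

*Proof.* The poles of the $(\delta,\xi)$-subsystem are the roots of $s^2+k_P\sigma s+k_I\sigma$, where $\sigma$ ranges over the $N$ distinct eigenvalues of $M$. Each quadratic has two distinct negative roots, and each root determines $\sigma$. So there are $2N$ distinct negative poles $s_1,\dots,s_{2N}$. The subsystem is controllable, and diagonalizing it shows that $\nu$ is exact if and only if
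$$\int_0^T\nu\,\mathrm dt=\theta_1,\qquad \int_0^Te^{-s_jt}\nu\,\mathrm dt=0\quad(1\le j\le2N). \tag{10}$$

Suppose an exact input has $m<2N$ reversals. Choose a nonzero real combination $E(t)$ of $e^{-s_1t},\dots,e^{-s_{m+1}t}$ that vanishes at the $m$ cut points. By Rolle's theorem, such a combination has at most $m$ real zeros, counted with multiplicity. So $E$ changes sign at each cut point and vanishes nowhere else. The product $E\nu$ has constant sign and, by (10), zero integral. Thus $\nu=0$ almost everywhere, contrary to $\theta_1\neq0$.

To attain the bound we use the pole cancellation familiar from input shaping [20]. Put $\tau=T/(2N+1)$ and let $\nu=\nu_k$ on $[k\tau,(k+1)\tau)$, where
$$\sum_{k=0}^{2N}\nu_k\zeta^k=\frac{\theta_1}{\tau}\prod_{j=1}^{2N}\frac{1-e^{s_j\tau}\zeta}{1-e^{s_j\tau}}. \tag{11}$$
Evaluating at $\zeta=1$ and $\zeta=e^{-s_j\tau}$ gives (10). The coefficients $\nu_k$ alternate in sign, so there are $2N$ reversals. ∎

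As $T\to\infty$ in (11), we have $\tau\nu_0\to\theta_1$ and $\tau\nu_k\to0$ for $k\ge1$. For large $T$ the scale therefore stays positive, provided the final scale is positive. By linearity, the theorem also applies to a maneuver superposed on a steady translation, as in the narrow-passage examples of [1].

## V. Examples

The following examples show that neither genericity nor the extra conditions for $d\ge3$ can be dropped. Each has two leaders.

**Example 1** (A special planar shape). Join each follower to both leaders and to no other agent. Place the followers on the circle with diameter $p_1^*p_2^*$. The formation consists of nondegenerate triangles on a common edge, so it is infinitesimally bearing rigid. The two bearings of each follower are perpendicular, which gives $\mathcal L_{ff}=I$. Starting from zero, $\delta$ and $\xi$ remain multiples of $h_f$, so (3) is uncontrollable. With overdamped gains there are only two distinct poles, and the construction (11) needs two reversals for any $n_f$. After an arbitrarily small generic perturbation of the shape, $4n_f$ reversals are necessary.

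In the next two examples we find an eigenvector $u$ of $\mathcal L$ that vanishes at the leaders. Then $u_f$ is an eigenvector of $\mathcal L_{ff}$ and $u_f^T\mathcal L_{f\ell}=0$. By (2), no motion of the leaders affects the pair $(u_f^Tp_f,\,u_f^T\xi)$.

**Example 2** (Three dimensions). Take the graph of Example 1 with $n_f\ge3$ and a generic shape in $\mathbb R^3$. It satisfies Assumption 1. Let $v_i$ be a unit normal of the triangle $p_1^*p_2^*p_i^*$. These normals lie in the plane perpendicular to $p_2^*-p_1^*$, so there is a nontrivial relation $\sum_i\kappa_iv_i=0$. Set $u_i=\kappa_iv_i$ at the followers and $u_1=u_2=0$. Then $\mathcal Lu=2u$.

**Example 3** (Four or more dimensions). Let $d\ge4$ and $n\ge4$. Take the complete graph and a shape that is not contained in a two-dimensional plane. Let $c$ be the centroid of the followers. Since $d-2\ge2$, there is a skew-symmetric matrix $\Omega$ that annihilates $p_1^*-c$ and $p_2^*-c$ but not every $p_i^*-c$. Set $u_i=\Omega(p_i^*-c)$. Then $\sum_iu_i=0$, and $u_i-u_j$ is perpendicular to $p_i^*-p_j^*$. Hence
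$$(\mathcal Lu)_i=\sum_j(u_i-u_j)=nu_i .$$

## VI. Conclusion

Under the PI law of [1], any one maneuver controls the whole state of a generic planar bearing rigid formation with at least two leaders. With overdamped gains, the least number of reversals in an exact maneuver is $4n_f$. In every dimension, generic controllability can fail only at fixed eigenvalues. In three dimensions we excluded these for graphs on at least four vertices that are rigid modulo two. We do not know whether ordinary generic distance rigidity is enough there. Bounds on the control effort also remain to be found.
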